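# A depth hierarchy for sigmoid networks with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all positive integers $L$ and $N$, there are $2N$ labeled points in the plane which a sigmoid network with $L+1$ hidden layers of two neurons each classifies perfectly, while every sigmoid network with $L$ hidden layers and $p$ parameters gets at least $N-p$ of them wrong. The weights are arbitrary real numbers. Thus no function of a network's size bounds the cost of removing one layer, and the same holds for uniform approximation on the square with constant error. The lower bound is proved for a class of gates which also contains tanh, SiLU, softmax attention, ReLU, and layer normalization.

## 1. Setting and main results

A *sigmoid network* is built from neurons arranged in hidden layers. Each neuron applies $\sigma(t):=1/(1+e^{-t})$ to an affine function of the inputs and of neurons in earlier layers. The output $f$ is an affine function of the inputs and neurons, and the associated classifier is $\tilde f:=\mathbf 1[f>0]$. The weights and biases are the *parameters*.

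For piecewise polynomial activations, deep networks are known to be exponentially more efficient than shallow ones, however large the weights (Telgarsky, 2016). The sigmoid has resisted such a theorem. With bounded weights it can be replaced by a piecewise polynomial, but large weights magnify the replacement error without limit. The general bounds on real oscillations which permit arbitrary weights are exponential in the number of neurons, and so do not distinguish shallow from deep.

The goal here is a hierarchy which separates every depth from the next, with no assumption on the weights.

### 1.1 Main result

The deep network is a simple one. Let $g:=\sigma\circ\cdots\circ\sigma$ with $L+1$ factors, and label $(x,y)$ by $\mathbf 1[g(x)>y]$. The data consist of pairs of points lying just above and just below the graph of $g$. Either constant classifier makes $N$ mistakes on $N$ pairs.

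**Theorem 1.1.** *Let integers $L,N\ge1$ be given. There are $2N$ points in $[0,1]^2$, with $N$ of each label, such that:*

- *a sigmoid network with $L+1$ hidden layers, two neurons per layer, and edges only between consecutive layers classifies all of them correctly;*
- *every sigmoid network with at most $L$ hidden layers and $p$ parameters misclassifies at least $N-p$ of them.*

In other words, a network with one layer too few improves on a constant by at most one point per parameter. Theorem 3.8 gives a more general statement, with other gates and with a continuous distribution.

This behavior differs from that of the ReLU. Every ReLU network on $\mathbb R^2$ can be rewritten exactly with two hidden layers, at a cost bounded in terms of its size (Arora et al., 2018). It also depends on the formula for $\sigma$ and not just its shape: there is an analytic sigmoidal activation for which two hidden layers of fixed size are universal (Maiorov and Pinkus, 1999).

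The proof appears in Section 3. It counts level crossings over the complex numbers. There are infinitely many, so the quantity compared is how many times their set accumulates, and each layer adds exactly one level of accumulation. A second argument shows that sending weights to infinity cannot supply the missing level.

### 1.2 Companion results

Theorem 1.1 has a version for the uniform norm, and a version in which the target and the distribution are both fixed.

**Corollary 1.2.** *Let $L\ge1$ be given.*

1. *For every $p$ and $\epsilon>0$ there is a sigmoid network $F$ with $L+1$ hidden layers of two neurons each such that every sigmoid network $f$ with at most $L$ hidden layers and at most $p$ parameters satisfies, on $[0,1]^2$,*
$$\|\sigma\circ F-f\|_\infty\ge\tfrac12-\epsilon,\qquad \|\sigma\circ F-\sigma\circ f\|_\infty\ge\tfrac12-\epsilon .$$
2. *For every sequence $1/4\ge\epsilon_1\ge\epsilon_2\ge\cdots\to0$ there is a distribution on $[0,1]^2$, labeled by $\mathbf 1[g(x)>y]$, on which every sigmoid network with at most $L$ hidden layers and $p$ parameters has error at least $\epsilon_p$.*

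Section 4 shows that the term $p$ in Theorem 1.1 is optimal up to a constant factor, and that two input dimensions are necessary. It also shows that the two points of each pair must be exponentially close in $N$. The present results do not give a separation with constant error under the uniform distribution on the square.

## 2. Exponential gates and network notation

It is convenient to split neurons into elementary operations, and to charge depth only for exponentials.

**Definition 2.1.** A *network graph* is a directed acyclic graph with a designated output. Its sources are the inputs $x,y$, the constants $\pm1$, and parameters $w_1,\dots,w_p$. Every other node applies one of the gates
$$u+v,\qquad uv,\qquad 1/u,\qquad \sqrt u,\qquad \mathbf 1[u>0],\qquad e^u,$$
where $1/0:=0$, and $\sqrt u:=0$ for $u\le0$. The *size* is the number of nodes. The *depth* is the largest number of exponential gates on a directed path containing no threshold gate $\mathbf 1[u>0]$. A *network* is a graph together with some $w\in\mathbb R^p$, and it computes $f_w:\mathbb R^2\to\mathbb R$.

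The following examples are immediate from the usual formulas.

1. The ReLU, maxima, piecewise polynomials, and layer normalization add nothing to the depth.
2. The sigmoid, tanh, the SiLU $t\mapsto t\sigma(t)$, Gaussian units, and softmax each add one. In particular, a sigmoid network with $L$ hidden layers and $p$ parameters has depth at most $L$ and size $O(p)$.
3. Consider a transformer with $L$ softmax attention layers, ReLU feedforward blocks, and layer normalization, whose input embeddings are affine in $(x,y)$. It has depth at most $L$. This remains true after any fixed number of greedy decoding steps, since tokens are selected through threshold gates.

Attending to two tokens with scores $(t,0)$ and values $(1,0)$ returns $\sigma(t)$. Hence $L+1$ attention layers can compute the target of Theorem 1.1.

### 2.1 Notation and two counting facts

Call $\tau:\mathbb R\to\mathbb R$ *admissible* if it is computed by a network and extends to a meromorphic function on $\mathbb C$ with infinitely many poles. The sigmoid, tanh, and the SiLU are admissible. Throughout Section 3,
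$$g:=\tau_1\circ\cdots\circ\tau_{L+1},\qquad \Gamma:=\{(x,g(x)):x\in\mathbb R\},$$
with every $\tau_j$ admissible.

For a subset $A$ of the Riemann sphere $\hat{\mathbb C}$, let $A'$ be its set of accumulation points. Put $A^{(0)}:=A$ and $A^{(j+1)}:=(A^{(j)})'$. This operation is monotone and commutes with finite unions. The complement of a countable compact set $\Sigma\subset\hat{\mathbb C}$ is open and path connected, so the meromorphic functions on it form a field $\mathcal M_\Sigma$.

A set is *definable* if it is described by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real constants. For each network graph, the graph of $(w,x,y)\mapsto f_w(x,y)$ is definable. This structure is o-minimal (Wilkie, 1996), which has the following consequences.

**Fact 2.2.** *Let $D\subseteq\mathbb R^a\times\mathbb R^p$ be definable, and write $D_w:=\{v:(v,w)\in D\}$. There is a constant $C$ such that:*

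1. *if $a=1$, every $D_w$ has at most $C$ connected components (van den Dries, 1998, Chapter 3);*
2. *for every finite nonempty $X\subset\mathbb R^a$, there are at most $C|X|^p$ distinct sets $X\cap D_w$ (Aschenbrenner et al., 2016).*

## 3. The hierarchy

The proof has three parts.

1. The complex zeros of a function of depth $L$ accumulate at most $L$ times.
2. The level sets of $g$ accumulate $L+1$ times. Consequently, no nonzero function of depth $L$ vanishes along $\Gamma$.
3. Decision boundaries of networks with depth $L$ and bounded size cannot even converge to $\Gamma$.

### 3.1 Zeros of shallow functions

Call a network *plain* if it has no threshold gates. In a plain network, the depth of a node is the largest number of exponentials on a path ending there.

Suppose the two inputs are replaced by functions of one complex variable. A *branch* of a node at $a\in\mathbb C$ assigns holomorphic germs at $a$ to that node and its ancestors, so that all gate equations hold and all divisors and radicands are nonzero at $a$. Either square root may be used.

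**Lemma 3.1.** *Let $\Sigma_0\subset\hat{\mathbb C}$ be countable and compact, and let the inputs of a plain network lie in $\mathcal M_{\Sigma_0}$. For each node of depth $j$ there is a countable compact $Z\supseteq\Sigma_0$, with $Z^{(j+1)}\subseteq\Sigma_0$, which contains every point at which some branch of the node has an isolated zero.*

*Proof.* The first step is to find a countable compact $\Sigma\supseteq\Sigma_0$ with $\Sigma^{(j)}\subseteq\Sigma_0$, and a monic $P\in\mathcal M_\Sigma[T]$ which annihilates every branch of the node at every point outside $\Sigma$. Proceed by induction over nodes. Sources are immediate.

For a sum or product, take the union of the two sets $\Sigma$. Take the polynomial whose roots are all pairwise sums or products of the roots of the two given polynomials. For a reciprocal, reverse the coefficients of $P$ and normalize. For a square root, use $P(T^2)$.

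For an exponential, let $\tilde\Sigma$ consist of $\Sigma$ and the poles of the coefficients of $P$. These poles accumulate only in $\Sigma$, so $\tilde\Sigma$ is countable and compact, and $\tilde\Sigma'\subseteq\Sigma$. For $x\notin\tilde\Sigma$, let $r_i(x)$ be the roots of $P(x,\cdot)$ with multiplicity, and use the polynomial $\prod_i(T-e^{r_i(x)})$. Its coefficients are holomorphic outside $\tilde\Sigma$, because locally its power sums are
$$\sum_ie^{kr_i(x)}=\frac1{2\pi \mathrm i}\oint e^{kT}\,\frac{\partial_TP(x,T)}{P(x,T)}\,dT,$$
with the integral over a large circle. This completes the induction.

Now divide $P$ by the largest possible power of $T$. The quotient has a nonzero constant coefficient, and it annihilates every branch which is not identically zero. At a zero of such a branch outside $\Sigma$, either the constant coefficient vanishes or some coefficient has a pole. Let $Z$ consist of $\Sigma$ and all points of these two kinds. Then $Z'\subseteq\Sigma$, as required. ∎

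### 3.2 Level sets of deep functions

The function $g$ lies in $\mathcal M_{\Sigma_g}$ for a countable compact set $\Sigma_g$. This set consists of $\infty$ and the points where an intermediate value of the composition is infinite.

**Lemma 3.2.** *For all but at most two $y\in\mathbb C$, the set $g^{-1}(y)\subset\mathbb C\setminus\Sigma_g$ satisfies $\infty\in (g^{-1}(y))^{(L+1)}$.*

*Proof.* Put $A_0:=\{y\}$ and $A_j:=\tau_j^{-1}(A_{j-1})$, so that $A_{L+1}=g^{-1}(y)$. By Picard's theorem, $A_1$ is infinite for all but at most two $y$. It has no finite accumulation point, so $\infty\in A_1'$.

A nonconstant meromorphic $\tau:\mathbb C\to\hat{\mathbb C}$ is an open map. Hence $\tau^{-1}(B')\subseteq(\tau^{-1}(B))'$ for every $B\subseteq\hat{\mathbb C}$. If $\infty\in A_{j-1}^{(j-1)}$, iterating this inclusion places every pole of $\tau_j$ in $A_j^{(j-1)}$. These poles accumulate at $\infty$, so $\infty\in A_j^{(j)}$. ∎

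The two counts can now be compared. A *window* is an open disc in $\mathbb R^2$ centered on $\Gamma$. For a window $U$, let $\mathcal E_j(U)$ be the set of functions on $U$ computed by plain networks of depth at most $j$, of any size, whose divisors are nonzero and radicands positive throughout $U$. This is an algebra of real analytic functions. By the rules of differentiation, it is closed under $\partial_x$.

**Lemma 3.3.** *If $\phi\in\mathcal E_L(U)$ vanishes on an arc of $\Gamma$ in $U$, then $\phi$ vanishes on all of $U$.*

*Proof.* Suppose not, and shrink the arc so that the derivative of $g$ is nonzero along it. Horizontal segments through the arc fill an open set, so some $\partial_x^k\phi$ does not vanish identically on the arc. Take the least such $k$, and replace $\phi$ by $\partial_x^{k-1}\phi$. Now $\phi$ vanishes on the arc and $\psi:=\partial_x\phi$ does not vanish identically there. Extend a plain network for $\phi$ by formal differentiation, so that it also has a node for $\psi$.

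Feed this network the inputs $(x,g(x))$. Let $Z$ be the union of the sets given by Lemma 3.1 for all nodes, with $\Sigma_0=\Sigma_g$, together with the poles of $g$. It is countable and compact.

Start from the real branch at a point of the arc with abscissa outside $Z$. This branch continues analytically along every path in $\mathbb C\setminus Z$. Indeed, by induction over nodes, each divisor or radicand continues as a germ which is not identically zero. It has no isolated zero outside $Z$, so it does not vanish on the path, and its reciprocal or square root continues too.

Thus at every $a\in\mathbb C\setminus Z$ there is a branch of the whole network in which the $\phi$ node is identically zero and the $\psi$ node is not. Since $a\notin Z$, the $\psi$ node is nonzero at $a$.

Choose $y$ satisfying Lemma 3.2 and lying outside the countable set $g(Z\setminus\Sigma_g)$. Let $a\in g^{-1}(y)$, so that $a\notin Z$. The values at $a$ of the branch just found satisfy the gate equations with inputs $(a,y)$, and all divisors and radicands are nonzero. These values therefore extend to a branch for the inputs $(x,y)$ with $y$ *held fixed*. In that branch the $\phi$ node vanishes at $a$, while its derivative, the $\psi$ node, does not.

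Every point of $g^{-1}(y)$ is thus an isolated zero of a branch of a node of depth at most $L$. Lemma 3.1 with $\Sigma_0=\emptyset$ gives $(g^{-1}(y))^{(L+1)}=\emptyset$, contradicting Lemma 3.2. ∎

### 3.3 Limits of shallow networks

Lemma 3.3 rules out exact representation of $\Gamma$. To rule out approximation, consider a sequence of parameters $w_n$ for a fixed graph. Weights may diverge at unrelated rates, neurons may saturate, and large terms may cancel. The plan is to show that every node still has a leading term whose coefficient lies in $\mathcal E_L$.

The objects below are sequences, indexed by $n$, of functions of $z=(x,y)$ on a window. The index $n$ is suppressed, and identities are required only for large $n$. To *refine* is to pass to a subsequence and a smaller window. Only finitely many refinements will be made.

Saturated neurons are recorded by a *scale*. This is a list $h=(h_1,\dots,h_b)$ of sequences with the following property. For every nonzero $q\in\mathbb Q^b$, every sequence $c$ of real constants, and every refinement, there is a further refinement on which $c+\langle q,h\rangle$ tends uniformly to $+\infty$ or uniformly to $-\infty$. The empty list is a scale.

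A *monomial of degree $q\in\mathbb Q^b$* is a sequence $\exp(c+\langle q,h\rangle)$, with $c$ any sequence of constants. It is *small* if it tends uniformly to zero. Monomials are closed under products and rational powers.

After refining, a given monomial is small, or has a small reciprocal, or has degree zero and converges to a positive number. In particular, a uniformly bounded monomial $M$ can be written, after refining, as
$$M=\kappa+\eta. \tag{3.1}$$
Here $\kappa\in\mathbb R$, the sequence $\eta$ is zero or plus or minus a small monomial, and $\kappa=0$ unless $M$ has degree zero.

**Definition 3.4.** A *series of level $j$* on $U$ is a power series
$$\Phi(u,z)=\sum_{\beta\in\mathbb N^s}\phi_\beta(z)u^\beta,\qquad \phi_\beta\in\mathcal E_j(U),\qquad \sup_U|\phi_\beta|\le C^{1+|\beta|},$$
for some $s$ and $C$. A sequence $f$ is *tame at level $j$* if $f=M\,\Phi(m,z)$ for such a series, a monomial $M$, and small monomials $m=(m_1,\dots,m_s)$.

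Products of tame sequences are tame. So are sums, after refining: factor out the larger of the two monomials $M$, and apply (3.1) to their ratio.

The difficulty is that the constant term $\Phi(0,\cdot)$ may vanish, and infinitely many other terms may cancel when $m$ is substituted. This is handled by a form of Grauert's division theorem, proved in Appendix A. Let $\mathbb R\{u\}$ be the ring of convergent power series, a Noetherian local ring, and let $\mathfrak n$ be its maximal ideal.

**Lemma 3.5.** *Let $\Phi$ be a series of level $j$ on $U$. Suppose $\Phi(\cdot,z)$ lies in the ideal $(G_1,\dots,G_r)\subseteq\mathbb R\{u\}$ for every $z\in U$. Then $\Phi(u,z)=\sum_iG_i(u)\Psi_i(u,z)$ for some series $\Psi_i$ of level $j$ on $U$.*

**Lemma 3.6.** *Let $f$ be tame at level $j\le L$. After refining, either $f=0$, or $f$ has a representation as in Definition 3.4 with $|\Phi(0,\cdot)|$ bounded away from zero.*

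*Proof.* Start with $f=M\Phi(m,z)$ on $U$. Give each variable $u_i$ the degree of $m_i$. This splits every power series into homogeneous components indexed by $\mathbb Q^b$.

Let $I\subseteq\mathbb R\{u\}$ be generated by all homogeneous components of all the series $\Phi(\cdot,z)$ with $z\in U$. Modulo any power of $\mathfrak n$, a series is a finite sum of its components. Hence $\Phi(\cdot,z)\in\bigcap_k(I+\mathfrak n^k)=I$, by Krull's intersection theorem.

By Nakayama's lemma, choose among these components generators $G_1,\dots,G_r$ of $I$ which form a basis of $I/\mathfrak nI$. Say that $G_i$ is the component of degree $q_i$ of $\Phi(\cdot,z_i)$. Lemma 3.5 gives $\Phi=\sum_iG_i\Psi_i$. Set $z=z_k$, take the component of degree $q_k$, and reduce modulo $\mathfrak nI$. The result is
$$G_k\equiv\sum_{i:\,q_i=q_k}\Psi_i(0,z_k)\,G_i,$$
and therefore
$$\Psi_i(0,z_k)=\mathbf 1[i=k]\qquad\text{whenever }q_i=q_k. \tag{3.2}$$

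By homogeneity, $G_i(m)$ is a sequence of constants times $\exp\langle q_i,h\rangle$. After refining, it is zero, or plus or minus a monomial of degree $q_i$. If all the $G_i(m)$ are zero, then $f=0$.

Otherwise, refine to compare them pairwise, and choose $k$ so that $G_k(m)\ne0$ and every ratio $G_i(m)/G_k(m)$ is bounded. By (3.1), these ratios have the form $\kappa_i+\eta_i$, where $\kappa_k=1$, and $\kappa_i=0$ unless $q_i=q_k$. Thus
$$f=M\,G_k(m)\sum_i(\kappa_i+\eta_i)\Psi_i(m,z).$$
Append the nonzero $|\eta_i|$ to the list $m$. The sum is then a series of level $j$ in small monomials, with constant term
$$\phi:=\sum_i\kappa_i\Psi_i(0,\cdot)\in\mathcal E_j(U).$$

By (3.2), $\phi(z_k)=1$. Lemma 3.3 now provides a point of $\Gamma$ in the current window where $\phi\ne0$. Shrink to a window around this point, and absorb the sign of $G_k(m)$ into the series. ∎

In the second case of Lemma 3.6, $\Phi(m,z)$ converges uniformly to $\Phi(0,z)$. So in both cases, $f$ has constant sign (positive, negative, or zero) on the window for large $n$.

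**Lemma 3.7.** *Let a network graph of depth at most $L$, a sequence of parameters $w_n$, and a window be given. There is a refinement on which $f_{w_n}$ has constant sign.*

*Proof.* First suppose there are no threshold gates. Process the nodes in a topological order along which depth is nondecreasing, starting with the empty scale. The invariant is that each processed node of depth $j$ is tame at level $j$, and each member of the scale is the argument of a processed exponential gate.

The inputs and constants are tame at level $0$. So is each parameter, since along a subsequence it is zero or plus or minus a monomial of degree zero. Sums and products were treated above.

*Reciprocals and square roots.* Apply Lemma 3.6 to the argument $f$. If $f=0$, or if $f$ is a negative radicand, the output is zero. Otherwise $f=M\phi\,(1+E(m,z))$, where $\phi\in\mathcal E_j$ is bounded and bounded away from zero, and $E$ is a series of level $j$ without constant term.

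The norm $\sum_\beta\sup|\phi_\beta|\,\rho^{|\beta|}$ on series is submultiplicative, and $E$ has norm below $1$ for small $\rho$. Hence $(1+E)^{-1}$, $(1+E)^{1/2}$, and $\exp E$ are series of level $j$: they have finite norm, and each coefficient is a polynomial in finitely many coefficients of $E$. It follows that $1/f$, or $\sqrt f$, is tame at level $j$.

*Exponentials.* Let the argument $f$ have depth $j<L$. By the order of processing, all members of the scale $h$ are tame at level $j$. So for any $q\in\mathbb Q^b$ and any constants $c$, the sequence $f+\langle q,h\rangle+c$ is tame at level $j$ after refining. There are two cases.

- Suppose one such sequence is uniformly bounded on some refinement. Pass to that refinement and apply Lemma 3.6. Either the sequence is zero, or its monomial $M$ is bounded and (3.1) applies. Either way, $f+\langle q,h\rangle+c=\phi+E(m,z)$, with $\phi\in\mathcal E_j$ bounded and $E$ a series of level $j$ without constant term. Then
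$$e^f=e^{-c-\langle q,h\rangle}\cdot e^{\phi}\cdot\exp E(m,z)$$
is tame at level $j+1$.

- Suppose no such sequence is uniformly bounded on any refinement. Given $q$, $c$, and a refinement, apply Lemma 3.6 to $f+\langle q,h\rangle+c$. After refining further, its monomial must have a small reciprocal, so the sequence tends uniformly to $+\infty$ or to $-\infty$. The same is true of its nonzero rational multiples. Hence $(h_1,\dots,h_b,f)$ is a scale. In this scale $e^f$ is a monomial, and all earlier representations remain valid.

The output is therefore tame at level $L$, and Lemma 3.6 gives it a constant sign.

If there are threshold gates, choose one with no threshold gate among its ancestors. By the case just proved, it is constant on a refinement. Replace it by that constant, which does not increase the depth, and repeat. ∎

### 3.4 Proof of Theorem 1.1

**Theorem 3.8.** *Let $g$ be a composition of $L+1$ admissible functions, and label $(x,y)$ by $\mathbf 1[g(x)>y]$. Let integers $S,N\ge 1$ and $\epsilon>0$ be given. For every sufficiently small $\delta>0$ there are distinct $x_1,\dots,x_N\in[0,1]$ such that every network with depth at most $L$, size at most $S$, and $p$ parameters*

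1. *has classification error at least $1/2-\epsilon$ under the uniform distribution on $\{(x,y):0\le x\le1,\ |y-g(x)|\le\delta\}$, and*
2. *misclassifies at least $N-p$ of the $2N$ points $(x_i,g(x_i)\pm\delta)$.*

*Proof.* There are finitely many network graphs to consider. For each of them, let $A(w,\delta)$ be the set of $x\in[0,1]$ for which $\tilde f_w$ is not constant on the segment
$$\{x\}\times[g(x)-\delta,\ g(x)+\delta].$$
The relation $x\in A(w,\delta)$ is definable. By Fact 2.2 there is a constant $C$, independent of the graph and of $\delta$, with two properties. Every $A(w,\delta)$ has at most $C$ components. Also, as $w$ varies with $\delta$ fixed, these sets cut out at most $CK^p$ subsets of any $K$ points.

Fix an integer $K$. For all small $\delta$, no set $A(w,\delta)$ contains an interval $[(i-1)/K,i/K]$. Otherwise, for one graph and one $i$, there would be sequences $w_n$ and $\delta_n\to0$ with this interval inside $A(w_n,\delta_n)$. Apply Lemma 3.7 to a window lying over the interval. For large $n$, the refined window contains the segment through its center, and the classifier is constant there. This is a contradiction.

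Fix such a small $\delta$. Each component of $A(w,\delta)$ then has length at most $2/K$, and contains at most one point of the grid $\{1/K,\dots,K/K\}$. For $x\notin A(w,\delta)$, the network errs on half of the segment and at one of its two endpoints. The first claim follows once $K\ge C/\epsilon$.

For the second claim, draw $x_1,\dots,x_N$ independently and uniformly from the grid. Fix a graph and $p+1$ of the indices. The probability that a single $A(w,\delta)$ contains all the corresponding points is at most
$$CK^p\,(C/K)^{p+1}=C^{p+2}/K.$$
Take a union bound over graphs and index sets, and include the event that two of the $x_i$ coincide. The total probability is $O(1/K)$, with a constant independent of $\delta$. If $K$ was chosen large enough, there are therefore distinct $x_1,\dots,x_N$ of which every $A(w,\delta)$ contains at most $p$. ∎

*Proof of Theorem 1.1.* Take every $\tau_j=\sigma$, and take $S$ large enough to cover all sigmoid networks with fewer than $N$ parameters. Since $g([0,1])$ is a compact subset of $(0,1)$, the points of Theorem 3.8 lie in $[0,1]^2$ for small $\delta$. This gives the lower bound.

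The function $g(x)-y$ takes the values $\pm\delta$ on these points, with the correct signs. One neuron per layer computes $g(x)$. A second neuron per layer carries $y$ forward to any desired accuracy, because
$$\frac4\eta\Big(\sigma(\eta t)-\frac12\Big)\to t\qquad(\eta\to0)$$
uniformly on bounded sets. Accuracy $\delta/2$ preserves all the signs strictly. ∎

Corollary 1.2 is derived in Appendix A.

## 4. Limitations of the hierarchy

Three features of Theorem 1.1 cannot be substantially improved.

**Proposition 4.1.**

1. *On the points of Theorem 1.1, for each $r\le N$, a network with one hidden layer and $3r+2$ parameters makes at most $N-r$ mistakes.*
2. *If the points $(x_i,g(x_i)\pm\delta)$ satisfy Theorem 1.1, then $\delta\le Ce^{-cN}$, with $C,c>0$ depending only on $L$.*
3. *For every architecture with a single input there is a constant $C$ such that any labeling of a finite set which it realizes is also realized by one hidden layer of $C$ sigmoids.*

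*Proof.* For the first part, a linear combination $s(x)$ of $r$ sigmoid neurons can interpolate $g$ at $x_1,\dots,x_r$ (Pinkus, 1999, Theorem 5.1). The network $s(x)-y$ is correct on those $r$ pairs. It is decreasing in $y$, so it errs at most once on each other pair.

For the second part, $g$ is analytic near $[0,1]$, so polynomials of degree $r$ approximate it there with error below $C_0e^{-c_0r}$. Each such polynomial is a uniform limit of linear combinations of $r+1$ sigmoid neurons (Pinkus, 1999, Section 3). If $\delta>C_0e^{-c_0r}$, some network $s(x)-y$ with $3r+5$ parameters thus makes no mistakes, which forces $3r+5\ge N$.

For the third part, Fact 2.2 bounds the number of label changes along the line, uniformly over the parameters. One steep sigmoid per change suffices. ∎

## 5. Bibliographic notes and open problems

Sections 3.1 and 3.2 use the counting scheme of Telgarsky (2016), in which crossings along a line are bounded for shallow networks and multiplied by composition. That paper proves exponential separations for piecewise polynomial gates. Schmitt (2000) had applied a similar argument to sigmoid networks. Telgarsky notes that the available VC bounds kept it from yielding a depth hierarchy; see Karpinski and Macintyre (1997) for those bounds.

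Bianchini and Scarselli (2014) compare shallow and deep sigmoidal networks through Betti numbers. Lezeau and Lotz (2026) obtain geometric bounds polynomial in the width for one hidden layer with lattice weights, and leave greater fixed depths as a conjecture.

With arbitrary weights, Eldan and Shamir (2016) separate one hidden layer from two in high dimension, for a class of activations including the sigmoid. Li et al. (2026) study Boolean sigmoid circuits, including depth two with unbounded weights. Ren et al. (2026) separate constant from logarithmic depth using polynomial approximation of the activation, a method which needs control of the weights. Chen et al. (2024) prove depth lower bounds for transformers of bounded precision. No separation between all consecutive depths with arbitrary real weights appears to have been known for the sigmoid.

Reading depth from the iterated accumulation of complex singularities is due to Fefferman (1994), who used it to recover a tanh network from its exact output; see also Vlačić and Bölcskei (2021). Those results concern equality of functions. Here only signs on a finite set are prescribed, which is why Lemma 3.3 treats implicit equations and Lemma 3.7 treats limits.

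Section 3.3 is in the tradition of the preparation theorems of Denef and van den Dries (1988), van den Dries, Macintyre and Marker (1994), and Lion and Rolin (1997). Its additional task is to track the exact exponential depth of the coefficients near a prescribed curve. For one hidden layer, Bioli et al. (2026) expand clusters of colliding tanh neurons using divided differences.

Three questions remain.

1. The proof gives no explicit lower bound on $\delta$. How small must it be?
2. The softplus and the exact GELU fall outside Definition 2.1. Does the hierarchy hold for them?
3. Is there a superpolynomial separation against every fixed depth, with arbitrary weights and constant error, under the uniform distribution on a cube?

Counting real oscillations for the third question is likely to be hard. A sum of products of sparse polynomials in $e^x$ has depth one in the sense of Definition 2.1. A bound on real zeros polynomial in the size, even at that depth, would therefore prove the real $\tau$-conjecture of Koiran (2011).

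## Appendix A. Deferred proofs

### A.1 Deferred proofs from Section 3

The following is the division argument of Grauert (1972). It is included to verify that the coefficients of the quotients stay in $\mathcal E_j(U)$.

*Proof of Lemma 3.5.* Let $I:=(G_1,\dots,G_r)$, and assume $I\neq0$, since otherwise $\Phi=0$. Choose positive, rationally independent $\omega_1,\dots,\omega_s$, and call $\langle\omega,\beta\rangle$ the *weight* of an exponent $\beta$. Distinct exponents have distinct weights, and only finitely many have weight below any given bound.

Let $\Lambda$ be the set of exponents which occur as the lightest exponent of a nonzero element of $I$. By Dickson's lemma, $\Lambda$ is a finite union $\bigcup_l(\alpha_l+\mathbb N^s)$. Choose $H_l\in I$ equal to $u^{\alpha_l}$ plus heavier terms. There is $\theta>0$ such that each of these terms outweighs $\alpha_l$ by at least $\theta$.

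Use the submultiplicative norm
$$\|\Phi\|:=\sum_\beta\sup_U|\phi_\beta|\,\rho^{\langle\omega,\beta\rangle}.$$
For small $\rho>0$, the norm $\|\Phi\|$ is finite, and $\|H_l-u^{\alpha_l}\|\le\frac12\|u^{\alpha_l}\|$ for every $l$.

Assign each term of $\Phi$ with exponent in $\Lambda$ to the first $u^{\alpha_l}$ dividing it. This writes $\Phi=\sum_lu^{\alpha_l}Q_l+R$, where $R$ has no exponent in $\Lambda$ and
$$\sum_l\|u^{\alpha_l}\|\,\|Q_l\|+\|R\|=\|\Phi\|.$$
Consequently,
$$\Phi=\sum_lH_lQ_l+R+\Phi_1,\qquad \Phi_1:=-\sum_l(H_l-u^{\alpha_l})Q_l .$$
Here $\|\Phi_1\|\le\|\Phi\|/2$, and every weight occurring in $\Phi_1$ exceeds the least weight in $\Phi$ by at least $\theta$.

Repeat with $\Phi_1$ in place of $\Phi$, and continue. The sums of the quotients and of the remainders converge in norm, giving
$$\Phi=\sum_lH_l\bar Q_l+\bar R.$$
Since the least weight grows by at least $\theta$ in each round, every coefficient of $\bar Q_l$ receives finitely many contributions. It is therefore a finite real linear combination of the $\phi_\beta$, and so $\bar Q_l$ is a series of level $j$.

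For each $z$, the series $\bar R(\cdot,z)$ lies in $I$ and has no exponent in $\Lambda$, so it is zero. Finally, write $H_l=\sum_iB_{li}G_i$ with $B_{li}\in\mathbb R\{u\}$, and set $\Psi_i:=\sum_lB_{li}\bar Q_l$. ∎

### A.2 Deferred proofs from Section 1

*Proof of Corollary 1.2.* For the first part, use Theorem 1.1 with $N=p+1$. The deep network constructed there is nonzero on all $2N$ points. Scale its output to obtain $F$ with $\sigma\circ F$ within $\epsilon$ of every label.

The networks $f-1/2$ and $f$ each misclassify some point. At such a point, $f$ (respectively $\sigma\circ f$) differs from the label by at least $1/2$. It therefore differs from $\sigma\circ F$ by at least $1/2-\epsilon$.

For the second part, let $D_j$ be uniform on the points of Theorem 1.1 with $N=2j$. A network with at most $L$ hidden layers and $p\le j$ parameters has error at least $1/4$ on $D_j$. Mix the $D_j$ with weights $4(\epsilon_j-\epsilon_{j+1})$, and place any remaining mass on $D_1$. The error of a network with $p$ parameters is then at least $\sum_{j\ge p}(\epsilon_j-\epsilon_{j+1})=\epsilon_p$. ∎
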